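# A Short Proof of the Causal Interpretation of the Case-Crossover Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shahn, Hernán and Robins (2023) showed that the case-crossover Mantel-Haenszel estimator converges to a causal hazard ratio times a bias factor. They argued that the factor is near one when the outcome is rare and there is neither time-modified confounding nor a trend in treatment. We give a simpler proof, written out for any number of control times. The limit follows from one conditional expectation. The approximation follows from one application of Bayes' rule, in which the treatment mechanism cancels. The argument also gives an explicit error bound. Two examples show how the no-trend assumption must be read and how rare the outcome must be.

## 1 Introduction

In a case-crossover study (Maclure, 1991), each subject who suffers an acute event is compared with himself or herself at earlier times. Mittleman et al. (1993), for instance, compared exercise just before a myocardial infarction (MI) with the same patient's earlier exercise. Vines and Farrington (2001) identified pairwise exchangeability of treatments at case and control times as the relevant condition for the Mantel-Haenszel estimator in such studies. Shahn, Hernán and Robins (2023), henceforth SHR, gave the estimator a counterfactual interpretation. Their Theorem 1 says that (i) it converges to $\beta\tau$, where $\beta$ is a causal hazard ratio and $\tau$ an explicit bias factor, and (ii) under three further assumptions, $\tau\approx1$.

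SHR's proof, the only one we know of, is written for one control time. For (i), it expands both discordance probabilities over all treatment and covariate trajectories and then collapses the sums. For (ii), it appeals to rarity three times: to discard survival, to separate treatments from unmeasured causes of the outcome, and to average the hazard over those causes. It then passes from a difference near zero to a ratio near one. Both terms of that ratio are themselves near zero, so this step requires relative error bounds, which are not given.

Our proof of (i) is the same calculation, done by conditioning once. The main simplification is in (ii), where one observation replaces the chain of approximations. Among survivors with given baseline confounders, treatment history is informative about the unmeasured causes only through the probability of having survived, and that probability lies between $1-\epsilon$ and $1$.

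The ingredients are familiar. The dependence in question is the collider bias described by Hernán et al. (2004). The factorization we use underlies the g-formula (Robins, 1986), and SHR write down a version of it, in a remark following their proof, to study outcomes that are not rare. Ding and VanderWeele (2016, Lemma A.4 of the arXiv version) use the related approximation that the hazard of a rare outcome can be averaged over an unmeasured variable.

Section 2 describes the model, and Section 3 states the assumptions and the theorem. Section 4 examines two points on which the original statement needs to be made precise, and Section 5 concludes. The proof is in Appendix 1 and uses no result of SHR. Our comments on their text refer to the arXiv version of November 2021. We have not consulted the journal version or the discussion published with it.

## 2 Data Generating Process

### 2.1 Notation

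A cohort of $N$ independent and identically distributed subjects is followed at times $j=0,\ldots,T$. Each subject has baseline confounders $V$ with density $p(v)$. At time $j$, three variables are realized in order:

- unmeasured causes $U_j$ of the outcome;
- a binary treatment $A_j$;
- the indicator $Y_j$ that the outcome has occurred at or before $j$.

Overbars denote histories, and $p_v$ denotes probability given $V=v$. Let $S_j=\mathbb 1\{\bar Y_{j-1}=0\}$ indicate being at risk at $j$, with $S_0=1$. Like SHR, we set $A_j=0$ when $S_j=0$ and write sums over $\bar u_j$, which may be read as integrals. We write $Y_j^a$ for the outcome at $j$ when $A_j$ is set to $a$ and earlier treatments keep their observed values.

Throughout we adopt SHR's standing assumption that the data follow the counterfactual causal model of their Figure 1. In that graph, $V$ and past outcomes may affect any later variable. Apart from these,

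- the parents of $U_j$ are among $\bar U_{j-1}$;
- the parents of $A_j$ are among $\bar A_{j-1}$ and a separate set $U_A$ of hidden causes of treatment;
- the parents of $Y_j$ are among $A_j$ and $\bar U_j$.

The graph implies (Appendix 2)

$$
U_j\perp\!\!\!\perp\bar A_{j-1}\mid V,\bar U_{j-1},S_j=1,
\qquad
A_j\perp\!\!\!\perp\bar U_j\mid V,\bar A_{j-1},S_j=1. \tag{1}
$$

### 2.2 The Case-Crossover Design

Fix a look-back window $W$ and lags $c_1,\ldots,c_m\in\{1,\ldots,W\}$. A case is a subject whose outcome first occurs at a time $k>W$, and the control times for that case are $k-c_1,\ldots,k-c_m$. For $a\in\{0,1\}$, let

$$
D_k(a)=\frac1m\sum_{l=1}^m\mathbb 1\{A_k=a,\ A_{k-c_l}=1-a\}
$$

be the fraction of pairs that are discordant with treatment $a$ at time $k$. A simple random sample of $H$ of the $H^*$ cases is drawn. If the $h$th sampled case has its outcome at $k_h$, the Mantel-Haenszel estimator is

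$$
\widehat{IRR}_{MH}=\frac{\sum_h D_{h,k_h}(1)}{\sum_h D_{h,k_h}(0)}. \tag{2}
$$

All sums over $k$ below run over $W<k\le T$.

## 3 The Limit of the Case-Crossover Estimator

### 3.1 Assumptions

Assumptions (3)–(9) carry the names and numbers that they have in SHR. The first two connect counterfactual and observed outcomes.

$$
\textbf{Consistency: } Y_j=Y_j^{a}\text{ whenever }A_j=a. \tag{3}
$$

$$
\textbf{Sequential Exchangeability: } A_j\perp\!\!\!\perp Y_j^a\mid V,\bar U_j,\bar A_{j-1},S_j=1. \tag{4}
$$

SHR display exchangeability without $\bar U_j$. The form (4) is the one their proof uses, and it follows from their graph (Appendix 2).

The next two assumptions say that the effect of treatment is immediate and homogeneous.

$$
\begin{gathered}
\textbf{UV-Transient Hazards: } \lambda^a_{vj}(\bar u_j)\equiv p_v(Y_j^a=1\mid \bar u_j,\bar a_{j-1},S_j=1)\\
\text{is the same for every }\bar a_{j-1}.
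\end{gathered} \tag{5}
$$

$$
\textbf{Constant Causal Hazard Ratio: } \lambda^1_{vj}(\bar u_j)=\beta\,\lambda^0_{vj}(\bar u_j)\text{ for all }v,j,\bar u_j. \tag{6}
$$

Averaging (6) over those at risk shows that $\beta$ is the relative risk in a trial that randomizes treatment at time $j$ alone.

The remaining assumptions are needed only for part (ii).

$$
\textbf{Rare Outcome: } \prod_{j}\{1-\lambda^{a_j}_{vj}(\bar u_j)\}\ge1-\epsilon\quad\text{for all }v,\bar u_T,\bar a_T. \tag{7}
$$

Here $0<\epsilon<1$ and the product covers all of follow-up. SHR print "$<\epsilon$" in place of "$\ge 1-\epsilon$". That would make the outcome nearly certain, and their text and proof make clear that (7) is meant.

Let $\lambda^0_{vk}=p_v(Y^0_k=1\mid S_k=1)$ be the untreated hazard marginal over $\bar U_k$, and let $\Delta_k=D_k(1)-D_k(0)$.

$$
\textbf{No Time-Modified Confounding: } \sum_kE[\lambda^0_{Vk}\Delta_k]=\sum_kE[\lambda^0_{Vk}]\,E[\Delta_k]. \tag{8}
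$$

$$
\textbf{No Time Trends in Treatment: } E[\Delta_k]=0\text{ for all }k>W. \tag{9}
$$

Equation (8) is SHR's equation divided by $m$. Their display of (9) is both summed over $k,l$ and asserted "for all $k,c_l$". We follow the quantifier over $k$, and still allow summation over $l$. Section 4.1 shows that the theorem is false if the equality is required only after summing over $k$.

### 3.2 The theorem

We let $N\to\infty$ with $H^*/N\to d_1>0$ and $H/H^*\to d_2>0$. We take the denominator of $\tau$ below to be positive, so that $\tau$ is defined. To quantify "$\approx$", we use the hazard-weighted probabilities of the two kinds of discordant pair,

$$
\delta_a=\frac1L\sum_kE[\lambda^0_{Vk}D_k(a)],\qquad L=\sum_kE[\lambda^0_{Vk}].
$$

**Theorem 1.** *(i) Under (3)–(6), $\widehat{IRR}_{MH}\overset{p}{\to}\beta\tau$, where*

$$
\tau=\frac{\sum_{l}\int\sum_k\sum_{\bar u_k}\alpha_{vkl}(\bar u_k,1,0)\,p(v)\,dv}{\sum_{l}\int\sum_k\sum_{\bar u_k}\alpha_{vkl}(\bar u_k,0,1)\,p(v)\,dv}
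$$

*and $\alpha_{vkl}(\bar u_k,a,a')=\lambda^0_{vk}(\bar u_k)\,p_v(S_k=1,A_k=a,A_{k-c_l}=a',\bar U_k=\bar u_k)$.*

*(ii) If (7)–(9) also hold, then $\tau\approx1$ for small $\epsilon$. Precisely, for $\epsilon<\delta_0$,*

$$
\kappa\le\tau\le1/\kappa,\qquad \kappa=(1-\epsilon)^4(1-\epsilon/\delta_0).
$$

The proof is in Appendix 1. As an illustration, suppose that in an MI study no history carries a risk above $10^{-4}$ over follow-up, and that $\delta_0=0.05$. Then the limit of the estimator is within $0.25\%$ of $\beta$.

## 4 Analysis of Two Conditions in the Theorem

This section is not needed for the proof. It shows that neither our reading of (9) nor the comparison of $\epsilon$ with $\delta_0$ can simply be dropped. In both examples $V$ and $\bar U$ are constant, $\beta=1$, $A_0=0$ and $W=m=c_1=1$. The graph, (3)–(6) and (8) therefore hold.

### 4.1 Trends that cancel over follow-up

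Take $T=3$, with hazard $\eta$ at times $0,1,2$ and $4\eta$ at time $3$. Then (7) holds with $\epsilon=7\eta$. Treat subjects at risk at times $1,2,3$ by independent coin flips with probabilities $(1-\eta)^2/2$, $1/3$ and $1/2$. Since $\Delta_k=A_k-A_{k-1}$,

$$
\sum_kE[\Delta_k]=E[A_3]-E[A_1]=0.
$$

So the summed form of (9) holds exactly. Yet as $\eta\to0$ we have $\delta_0\to1/5$ and

$$
\tau\to\frac{\frac16+4\cdot\frac13}{\frac13+4\cdot\frac16}=\frac32 .
$$

The correct way to sum is with the weights $w_k=E[\lambda^0_{Vk}]/L$. Under (3)–(8), with $\delta_0$ bounded away from zero, inequality (12) of Appendix 1 gives

$$
\tau=\frac{\delta_1}{\delta_0}+O(\epsilon)=1+\frac1{\delta_0}\sum_kw_kE[\Delta_k]+O(\epsilon).
$$

Thus $\tau\to1$ as $\epsilon\to0$ if and only if the weighted trend tends to zero. Our proof uses (9) only to make this weighted trend vanish. It therefore also covers the summed form of (9) when the mean untreated hazard is constant over time.

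### 4.2 Discordance as rare as the outcome

Take $T=2$ and hazard $\eta<1/3$ at every time, so that (7) holds with $\epsilon=3\eta$. Put $r=\eta/(1-\eta)$. Subjects at risk at time 1 are treated with probability $1/2$. Among those at risk at time 2, the untreated start treatment with probability $2r$ and the treated stop with probability $r$. Because $A_2=0$ after an outcome,

$$
E[D_2(1)]=(1-\eta)^2r,\qquad E[D_2(0)]=\tfrac12(1-\eta)\{\eta+(1-\eta)r\}.
$$

Both equal $\eta(1-\eta)$, so (9) holds. But $\tau$ counts only subjects at risk, so $\tau=2r/r=2$ however small $\eta$ is. Here $\delta_0=\eta(1-\eta)$ is of the same order as $\epsilon$. Hence no bound in terms of $\epsilon$ alone can force $\tau$ to one.

This failure comes from coding subjects as untreated after their outcome. The Remark in Appendix 1 shows that $\delta_0$ leaves the bound under two other natural conventions.

## 5 Discussion

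The two parts of the theorem rest on one fact each. Given the full history, treatment multiplies the current hazard by $\beta$. Given only $V$ and survival, treatment history changes the expected untreated hazard by a factor between $(1-\epsilon)^2$ and $(1-\epsilon)^{-2}$. Serial dependence among treatments needs no separate analysis, because the treatment mechanism cancels.

The simpler proof does not make the assumptions more plausible. In particular, (7) must hold for every history of the unmeasured causes. As SHR stress, it can fail in the MI example for a patient with a newly formed clot, even though MI is rare in the population.

## Appendix 1: Proof of Theorem 1

Write $\Lambda_k=\lambda^0_{Vk}(\bar U_k)$. In terms of expectations, the definition of $\tau$ reads

$$
\tau=n_1/n_0,\qquad n_a=\sum_kE[S_k\Lambda_kD_k(a)].
$$

**(i)** A subject's contribution to (2) is $X_a=\sum_kS_kY_kD_k(a)\in[0,1]$, which is zero for non-cases. The sampled subjects are independent draws from the distribution of cases, so the law of large numbers gives

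$$
\widehat{IRR}_{MH}\overset p\to \frac{E[X_1\mid\text{case}]}{E[X_0\mid\text{case}]}=\frac{E[X_1]}{E[X_0]}.
$$

By (3)–(5) and then (6),

$$
E[Y_k\mid V,\bar U_k,\bar A_k,S_k=1]=\lambda^{A_k}_{Vk}(\bar U_k)=\beta^{A_k}\Lambda_k. \tag{10}
$$

Since $D_k(a)$ is a function of $\bar A_k$ that vanishes unless $A_k=a$, it follows that $E[X_a]=\beta^an_a$. The limit is therefore $\beta\tau$.

**(ii)** Put $\theta=1-\epsilon$, and fix $v$ and $k$. The chain rule in temporal order, with (1) and (10), gives

$$
p_v(\bar u_k,\bar a_k,S_k=1)=
\underbrace{\prod_{j\le k}p_v(u_j\mid\bar u_{j-1},S_j=1)}_{f(\bar u_k)}\;
\underbrace{\prod_{j\le k}p_v(a_j\mid\bar a_{j-1},S_j=1)}_{g(\bar a_k)}\;
\underbrace{\prod_{j<k}\{1-\lambda^{a_j}_{vj}(\bar u_j)\}}_{s(\bar u_k,\bar a_k)}. \tag{11}
$$

Here $f$ and $g$ are probability distributions (conditionals given impossible histories may be chosen arbitrarily), and $\theta\le s\le1$ by (7). Summing (11) shows that $p_v(S_k=0)\le\epsilon$.

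Let $\mu=\sum_{\bar u_k}\lambda^0_{vk}(\bar u_k)f(\bar u_k)$. In Bayes' rule $g$ cancels, leaving

$$
E[\Lambda_k\mid V=v,\bar A_k=\bar a_k,S_k=1]
=\frac{\sum_{\bar u_k}\lambda^0_{vk}(\bar u_k)\,f\,s}{\sum_{\bar u_k}f\,s}\in[\theta\mu,\ \mu/\theta].
$$

By (5), $\lambda^0_{vk}$ is an average of the left side over $\bar a_k$, so it lies in the same interval. The left side is therefore between $\theta^2\lambda^0_{vk}$ and $\theta^{-2}\lambda^0_{vk}$.

Conditioning on $(V,\bar A_k,S_k)$ now shows that $n_a$ is between $\theta^2$ and $\theta^{-2}$ times $\sum_kE[S_k\lambda^0_{Vk}D_k(a)]$. Deleting $S_k$ turns this sum into $L\delta_a$, and increases it by at most $\sum_kE[(1-S_k)\lambda^0_{Vk}]\le L\epsilon$. Hence

$$
\theta^2(\delta_a-\epsilon)\le n_a/L\le\theta^{-2}\delta_a,\qquad a=0,1. \tag{12}
$$

Finally, (8) and (9) give $L(\delta_1-\delta_0)=\sum_kE[\lambda^0_{Vk}]E[\Delta_k]=0$. So (12) places $n_1/L$ and $n_0/L$ in the same interval, whose endpoints have ratio $\kappa$. $\qquad\blacksquare$

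**Remark.** The treatment probabilities in (8) and (9) can be read in two other ways, and each gives a bound free of $\delta_0$.

- Suppose only subjects at risk are counted, so that $S_kD_k(a)$ replaces $D_k(a)$. Then deleting $S_k$ costs nothing, and (ii) holds with $\kappa=\theta^4$.
- Suppose treatments given $V$ are taken to follow $g$, their distribution when no outcome interrupts them. By (11), $E[S_k\Lambda_kD_k(a)\mid V=v]$ is between $\theta$ and $1$ times $\mu E_g[D_k(a)]$, and hence between $\theta^2$ and $\theta^{-1}$ times $\lambda^0_{vk}E_g[D_k(a)]$. So (ii) holds with $\kappa=\theta^3$.

## Appendix 2: Further Details on the Graph

SHR interpret their graph as a finest fully randomized causally interpreted structured tree graph model (Robins, 1986). In such a model, d-separation implies conditional independence, both in the graph and in its single world intervention graphs (Richardson and Robins, 2013).

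For the first statement in (1), all parents of $U_j$ are conditioned on, and no descendant of $U_j$ appears. The same reasoning gives (4), applied to $Y_j^a$ in the graph for the intervention that sets $A_j$ to $a$.

For the second statement in (1), it suffices to consider paths among ancestors of the variables involved. A path from $A_j$ to $\bar U_j$ must leave the set of treatment and $U_A$ nodes. The edge by which it leaves has its tail at $V$, at some $Y_t$ with $t<j$, or at some $A_t$ with $t<j$. That node is a conditioned non-collider, so the path is blocked.
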